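# EXPONENTIAL GROWTH AND THE FAILURE OF TAYLOR APPROXIMATIONS IN DISTRIBUTIONALLY ROBUST CONTROL OF BURGERS' EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unsteady Burgers problem to which Milz and Ulbrich applied their approximation scheme for distributionally robust optimization. As in their weak formulation, the controls are the two viscous boundary fluxes. We prove that, for every ambiguity set of their form, a bounded control has finite worst-case cost if and only if both of its components are nonnegative. No stationary point of their nominal problem has this sign. Consequently, for sufficiently small ambiguity sets centered at zero and without a lower covariance bound, every bounded near-minimizer of a Taylor approximation of any fixed order has infinite true cost. Under symmetric box constraints, the true and the approximate optimal values then have different limits. The cause is exponential growth of the state in the inverse viscosity. We compute the exact exponent when the initial value, the forcing and the right control are nonnegative, and we deduce how fast the viscosity may degenerate before the integrability hypothesis of the scheme fails.

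**Key words.** distributionally robust optimization, Burgers' equation, Neumann boundary control, log-normal viscosity, Taylor approximation, lower bounds

**AMS subject classifications.** 35B45, 35K55, 49J20, 49J55, 90C15

## 1. Introduction

Distributionally robust optimization protects a decision against a whole family of probability laws. When each cost evaluation requires solving a partial differential equation (PDE), the worst case over such a family is rarely computable. Milz and Ulbrich [10, 11] therefore replace the cost by its second-order Taylor polynomial in the uncertain parameters. Their existence theory and error estimate in [11] rest on integrability hypotheses. We determine how far this approach reaches for their time-dependent model problem [11, sect. 7.2].

Let $\mathsf D=\mathsf I=(0,1)$ and $U=L^2(\mathsf I)^2$. The state equation is

$$
\begin{aligned}
&y_t-\nu y_{xx}+yy_x=\gamma t\quad\text{in }\mathsf D\times\mathsf I,\qquad y(\cdot,0)=\phi,\\
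&\nu y_x(0,\cdot)=u_1,\qquad \nu y_x(1,\cdot)=u_2 .
\end{aligned}\tag{1.1}
$$

We use the weak form of [11]: for all $\psi\in H^1(\mathsf D)$ and almost all $t$,

$$
\langle y_t,\psi\rangle+\int_{\mathsf D}\big(\nu y_x\psi_x+(yy_x-\gamma t)\psi\big)\,dx=u_2(t)\psi(1)-u_1(t)\psi(0).\tag{1.2}
$$

The strong form printed in [11, eq. (7.7)] omits the factor $\nu$ in the boundary conditions. That variant behaves differently and is treated in Remark 3.4.

For $\xi\in\mathbb R^4$, let $S(u,\xi)$ be the solution for the data

$$
\nu=10^{\xi_1-1},\qquad \gamma=\xi_4/100,\qquad \phi(x)=(1-10\xi_2)x^2(1+10\xi_3-x)(1-x).\tag{1.3}
$$

With $X=L^2(\mathsf D\times\mathsf I)$, $y_d=0.075$ and $\alpha=0.01$, the reduced cost and the robust objective are

$$
\widehat J(u,\xi)=\tfrac12\|S(u,\xi)-y_d\|_X^2+\tfrac\alpha2\|u\|_U^2,\qquad f(u)=\sup_{P\in\mathcal P}\mathbb E_P[\widehat J(u,\xi)].
$$

The ambiguity set $\mathcal P$ consists of the laws $P$ that satisfy

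$$
\begin{aligned}
&\|\bar\Sigma^{-1/2}(\mathbb E_P[\xi]-\bar\mu)\|_2\le\Delta,\qquad \sigma_0\bar\Sigma\preccurlyeq\mathrm{Cov}_P[\xi]\preccurlyeq\sigma_1\bar\Sigma,\\
&\ln\mathbb E_P[\exp(d^T(\xi-\mathbb E_P[\xi]))]\le(\sigma_1/2)\,d^T\bar\Sigma d\quad\text{for all }d\in\mathbb R^4,
\end{aligned}\tag{1.4}
$$

where $\Delta>0$, $0\le\sigma_0<\sigma_1$, and $\bar\Sigma$ is positive definite. It contains the normal law $\mathcal N(\bar\mu,\sigma_1\bar\Sigma)$.

Our results involve the cone $K=\{u\in U:u_1\ge0,\ u_2\ge0\}$ and the quantities

$$
\Lambda(u_i)=\max_{0\le s\le t\le1}\int_s^t(-u_i),\qquad \Lambda(u)=\max\{\Lambda(u_1),\Lambda(u_2)\}.
$$

Note that $\Lambda(u)=0$ exactly when $u\in K$. We show that the state is at most $\exp((\Lambda(u)+o(1))/\nu)$ in norm as $\nu\to0$. This exponent is exact for every $u_1\in L^2(\mathsf I)$ if $u_2,\phi,\gamma\ge0$ (Theorems 2.1 and 2.2). We then prove that a bounded control has finite robust cost if and only if it belongs to $K$ (Theorem 3.1).

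Taylor polynomials do not detect this hidden sign constraint. We show that every stationary point of the nominal problem violates it (Theorem 4.1). Hence, for small ambiguity sets with $\bar\mu=0$ and $\sigma_0=0$, all bounded near-minimizers of the approximated problem have infinite true cost, although the true problem has a solution of finite cost (Theorem 4.2). Raising the order of the expansion does not help.

The general theorems of [11] are not contradicted, but the verification of their hypotheses in [11, sect. 7.2] is. It uses two bounds on the state that are linear in $\|u\|_U$: one inferred from Volkwein [13, Thm. 2.3], and [11, eq. (7.8)], which is also polynomial in $1/\nu$. Example 2.5 disproves both. Theorem 3.3 shows which viscosity models restore the integrability hypothesis.

For elliptic equations with log-normal coefficients, the state is bounded polynomially in the inverse coefficient and has moments of all orders [3]. Quadratic approximations for control problems with such coefficients are developed in [1]. Burgers' equation with boundary feedback is studied in [2, 8]. Its controllability for small viscosity or small time, with Dirichlet controls, is studied in [5, 9]. From the latter works we take the idea of using a viscous shock to sweep out an unwanted state. Our lower bound uses the square of the Cole–Hopf transform [4, 6]. The transform does not linearize Neumann conditions, but a weighted integral of its square obeys a useful differential inequality. We are not aware of published work that identifies the exponent $\Lambda$ or the domain of $f$.

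**Outline.** Section 2 bounds the state from above and below. Section 3 describes where the robust objective is finite. Section 4 treats the Taylor approximations, and section 5 concludes. Appendix A contains two auxiliary parabolic lemmas.

**Notation.** The state space is $Y=\{y\in L^2(\mathsf I,H^1(\mathsf D)):y_t\in L^2(\mathsf I,H^1(\mathsf D)^*)\}$. We write $\|\cdot\|$ for the norms of $L^2(\mathsf D)$, $L^2(\mathsf I)$ and $U$, and $a_\pm=\max\{\pm a,0\}$. Integrals without limits are over $\mathsf D$. We set $\mathcal Bw=w_t-\nu w_{xx}+ww_x$. A function $g$ of $\xi$ is *uniformly integrable* if $\sup_{P\in\mathcal P}\mathbb E_P[|g|1_{|g|\ge t}]\to0$ as $t\to\infty$. This holds if $\sup_{P\in\mathcal P}\mathbb E_P[|g|^r]<\infty$ for some $r>1$. The *reflection* $y(x,t)\mapsto-y(1-x,t)$ maps solutions of (1.1) to solutions. It exchanges $u_1$ and $u_2$ and replaces $(\gamma,\phi)$ by $(-\gamma,-\phi(1-\cdot))$.

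## 2. Growth of the State

In this section, $\nu>0$, $\gamma\in\mathbb R$ and $\phi\in H^1(\mathsf D)$ need not have the form (1.3). We use the comparison principle of Lemma A.1 and the boundary potentials $v_c[h]$ of Lemma A.2.

### 2.1. Upper Bounds

Since the linear a priori estimate is unavailable, we include a proof of well-posedness.

**Theorem 2.1.** *For every $u\in U$, (1.1) has a unique solution $y\in Y$. It is a $C^\infty$ function of $(u,\nu,\gamma,\phi)$, and weakly convergent sequences of controls give states that converge strongly in $X$. Put $N=(1+\|\phi\|_\infty+|\gamma|)(1+\nu^{-2})$. For every $\varepsilon>0$,*

$$\sup_t\|y(t)\|\le CN(1+\|u\|)^2\exp(C_0\|u_-\|/\nu),\tag{2.1}$$

$$\sup_t\|y(t)\|\le C_{u,\varepsilon}N\exp((\Lambda(u)+\varepsilon)/\nu),\tag{2.2}$$

*where $C$ and $C_0$ are absolute constants and $C_{u,\varepsilon}$ depends only on $u$ and $\varepsilon$.*

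*Proof.* The space $E_T=C([0,T],L^2)\cap L^2(0,T;H^1)$ embeds into $L^4(0,T;L^\infty)$, uniformly in $T$. Hence

$$\|yz_x\|_{L^1(0,T;L^2)}\le CT^{1/4}\|y\|_{E_T}\|z\|_{E_T}.\tag{2.3}$$

For given $(u,\nu,\gamma)$, the contraction principle yields a solution on an interval whose length depends only on the $L^2$-norm of the initial value. It has the regularity of $Y$ because $yy_x\in L^2(0,T;L^1)$, and it is unique by Lemma A.1. Global existence thus follows once (2.1) is proved on the interval of existence.

Fix $g\in C^1[0,1]$, put $h_1=(g-u_1)_+$ and $h_2=(u_2-g)_+$, and define

$$r(x,t)=\frac{\|g\|_\infty+g(t)x}{\nu}+v_0[h_1](x,t)+v_0[h_2](1-x,t)\ge0 .$$

Then $r_t-\nu r_{xx}=g'x/\nu$, $\nu r_x(0,\cdot)\le u_1$ and $\nu r_x(1,\cdot)\ge u_2$. Let $R(t)=\|r(t)\|_\infty$ and $H=\|g\|_{C^1}+\|u\|$. Lemma A.2 gives

$$\nu r_x\ge g-h_1^*,\qquad \|R\|+\sup_t\|r(t)\|\le C(1+1/\nu)H .$$

Let $a\in W^{1,1}(\mathsf I)$ solve

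$$\nu a'=(h_1^*-g)a+(h_1^*+|g|)R+|g'|+\nu|\gamma|,\qquad a(0)=\|\phi\|_\infty .$$

Then $a\ge0$ and

$$\nu\mathcal B(a+r)\ge\nu a'-|g'|+(a+r)(g-h_1^*)\ge\nu|\gamma| .$$

Lemma A.1 yields $y\le a+r$, and variation of constants yields

$$a(t)\le CN(1+H)^2\exp\big((\Lambda(g)+C_0\|h_1\|)/\nu\big).$$

For $g=0$, the numerator in the exponent is $C_0\|(u_1)_-\|$. In general it is at most $\Lambda(u_1)+(1+C_0)\|g-u_1\|$, and we may take $g$ arbitrarily close to $u_1$. Reflection gives the corresponding lower bounds for $y$. This proves (2.1) and (2.2), and the same bounds for $\|y\|_{L^2(\mathsf I,L^\infty)}$.

Testing (1.2) with $y$ gives

$$\tfrac12\tfrac{d}{dt}\|y\|^2+\nu\|y_x\|^2\le\|y\|_\infty\big(\|y\|\|y_x\|+|\gamma|+|u_1|+|u_2|\big).$$

Hence bounded subsets of $U$ give bounded subsets of $Y$. The compact embedding $Y\hookrightarrow L^2(\mathsf I,C[0,1])$ and uniqueness imply the assertion on weakly convergent controls. By (2.3), the linearized equation is uniquely solvable for all data, so smoothness follows from the implicit function theorem. ∎

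### 2.2. Lower Bounds

The exponent in (2.2) cannot be lowered.

**Theorem 2.2.** *Fix $\phi\ge0$, $\gamma\ge0$ and $u\in U$ with $u_2\ge0$. Then*

$$\lim_{\nu\to0}\nu\ln(1+\|y\|_X)=\Lambda(u_1).$$

The proof relies on two lemmas about the functions

$$\chi(x)=(1-x)^2,\qquad\rho(x,t)=\exp\Big(-\frac1\nu\int_0^xy(x',t)\,dx'\Big),\qquad Z(t)=\int\chi\rho .$$

We abbreviate $y_0(t)=y(0,t)$.

**Lemma 2.3.** *If $\gamma\ge0$ and $u\in U$, then $Z$ is absolutely continuous and*

$$\nu Z'+\frac14\int\chi\rho\,(y-y_0)^2\le u_1Z+4\nu^2\int\rho,\tag{2.4}$$

$$2\nu+\|y(t)\|\ge(\nu/3)\,Z(t)^{-1/2}.\tag{2.5}$$

*Proof.* Let $\Phi=\int_0^xy$ and $w=y-y_0$. Testing (1.2) with $\psi(x)=\int_x^1\eta$, where $\eta\in L^2(\mathsf D)$ is arbitrary, shows that

$$\Phi_t=\nu w_x-\tfrac12w(y+y_0)-u_1+\gamma tx\in X .$$

As $\Phi$ is bounded, the chain rule gives $\nu Z'=-\int\chi\rho\,\Phi_t$. Since $w(0)=\chi(1)=0$ and $\nu\rho_x=-y\rho$, we have $\nu\int\chi\rho w_x=\int\chi\rho yw-\nu\int\chi'\rho w$. Therefore

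$$\nu Z'=u_1Z-\frac12\int\chi\rho w^2+\nu\int\chi'\rho w-\gamma t\int x\chi\rho .$$

Now $|\chi'|=2\sqrt\chi$ implies $\nu|\chi'w|\le\chi w^2/4+4\nu^2$, which proves (2.4).

Let $\delta=\nu^2/(2\nu+\|y(t)\|)^2\le1/4$. On $(0,\delta)$ we have $\chi\ge9/16$ and $\Phi\le\sqrt\delta\,\|y(t)\|\le\nu$. Thus $Z\ge9\delta/(16\mathrm e)\ge\delta/9$, which is (2.5). ∎

**Lemma 2.4.** *For every $u\in U$ and $\varepsilon>0$, there exist $s\in(0,1)$, a nondegenerate interval $\mathsf I_\varepsilon\subset(s,1)$ and $\nu_0>0$ with the following property. Let $\nu\le\nu_0$, $\phi\ge0$ and $\gamma\ge0$. Suppose that either*

1. *$u_2\ge0$, or*
2. *$y\ge0$ on $\{3/4\}\times\mathsf I$ and on $[3/4,1]\times[s,1]$.*

*Then $Z(s)\le \mathrm e^{1/\nu}$, $\nu^2\int\rho\le4Z$ on $[s,1]$, and*

$$Z(t)\le\exp\big(-(\Lambda(u_1)-\varepsilon)/\nu\big)\quad\text{for all }t\in\mathsf I_\varepsilon .\tag{2.6}$$

*Proof.* Choose $s$ and $\mathsf I_\varepsilon$ such that $\int_s^t(-u_1)\ge\Lambda(u_1)-\varepsilon/2$ on $\mathsf I_\varepsilon$. Choose $\beta\in(0,1]$ with $\beta+16\beta^2\le\varepsilon/2$.

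Let $v=v_{\beta/2}[|u_1|]$ and $w=-\beta/2-v$. Then $\mathcal Bw=vv_x\le0$, $\nu w_x(0,\cdot)\ge u_1$ and $w_x(1,\cdot)=0$. We apply Lemma A.1 on $\mathsf D$ in case 1 and on $(0,3/4)$ in case 2. In both cases, we obtain $y\ge w$ on $\mathsf D\times[s,1]$.

By Lemma A.2, there is $\nu_0\le\beta/4$, independent of $\phi$ and $\gamma$, such that $\int v\le\beta/4$ for all $t$ and all $\nu\le\nu_0$. Since $v$ is nonincreasing in $x$, it follows that, for $t\ge s$,

$$\int y_-\le\beta\qquad\text{and}\qquad y\ge-\beta\ \text{ on }[1/2,1].$$

The first bound gives $Z(s)\le \mathrm e^{\beta/\nu}$. With $\delta=\nu/\beta\le1/4$, the second gives $\rho(x)\le \mathrm e\,\rho(x-\delta)$ for $x\in(1-\delta,1)$. Hence

$$\nu^2\int\rho\le(1+\mathrm e)\nu^2\int_0^{1-\delta}\rho\le4\beta^2Z .$$

By (2.4), $\nu Z'\le(u_1+16\beta^2)Z$ on $(s,1)$. Integration yields (2.6). ∎

*Proof of Theorem 2.2.* The upper bound follows from (2.2). For the lower bound, we may assume that $\Lambda=\Lambda(u_1)>0$. We apply Lemma 2.4 with $\varepsilon<\Lambda/3$. Below, $C$ is independent of small $\nu$.

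Put $G=Z^{-1}\int\chi\rho(y-y_0)^2$. Dividing (2.4) by $Z$ and integrating gives

$$\frac14\int_s^1G\,dt\le\|u_1\|+17-\nu\ln Z(1)\le C,$$

where the last step uses (2.5) and (2.2). Moreover, $\int\chi\rho y=\nu+\nu\int\chi'\rho$, and $\nu|\int\chi'\rho|\le2(Z\nu^2\int\rho)^{1/2}\le4Z$ on $[s,1]$. Thus $|y_0-\nu/Z|\le4+\sqrt G$ there, and (2.6) implies

$$\|y_0\|\ge\nu|\mathsf I_\varepsilon|^{1/2}\mathrm e^{(\Lambda-\varepsilon)/\nu}-C.\tag{2.7}$$

To transfer this bound to the interior, we test (1.2) with $\chi$:

$$\frac d{dt}\int\chi y=\frac{y_0^2}2-2\nu y_0-\int(1-x)y^2+2\nu\int y-u_1+\frac{\gamma t}3 .$$

Integrating over $\mathsf I$ and using (2.2) with $\varepsilon/2$, we find that

$$\|y\|_X^2\ge\tfrac12\|y_0\|^2-2\nu\|y_0\|-C\mathrm e^{(\Lambda+\varepsilon)/\nu}.$$

Since $2(\Lambda-\varepsilon)>\Lambda+\varepsilon$, (2.7) gives $\liminf_{\nu\to0}\nu\ln\|y\|_X\ge\Lambda-\varepsilon$. Now let $\varepsilon\to0$. ∎

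Lemma 2.3 also gives an explicit bound at fixed viscosity.

*Example 2.5.* Let $u=(-R,0)$ with a constant $R>0$, and let $\phi,\gamma\ge0$. Lemma A.1 gives $y\ge0$. Hence $\rho$ and $\chi$ are both nonincreasing in $x$, and Chebyshev's integral inequality gives $\int\rho\le3Z$. Also, $Z(0)\le1/3$. By (2.4) and (2.5),

$$\|y(t)\|\ge\frac\nu2\exp\Big(\frac{Rt}{2\nu}-6\nu t\Big)-2\nu\qquad\text{for all }\nu>0,\ t\in[0,1].$$

In particular, $\|S(u,0)\|_X$ is not bounded by any polynomial in $\|u\|$.

## 3. Domain of the Robust Objective

We first treat the model (1.3) and then vary the viscosity.

### 3.1. A Hidden Sign Constraint

**Theorem 3.1.** *Let the data be given by (1.3), and let $\mathcal P$ be any set of the form (1.4).*

1. *If $u\in K$, then $\widehat J(u,\cdot)$ is uniformly integrable and $f(u)<\infty$.*
2. *Let $u\notin K$, and suppose that $u$ is bounded or has a nonnegative component. Then $\mathbb E_P[\widehat J(u,\xi)]=\infty$ for every nondegenerate normal law $P$. In particular, $f(u)=\infty$.*
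3. *The set $\{u:f(u)<\infty\}$ is meager in $U$.*

If both components take negative values, Theorem 2.2 does not apply, because a flow entering from the right can compete with the growth at the left end. The next lemma excludes this by means of a large initial value and a large forcing.

**Lemma 3.2.** *For $M\ge1$ and $\theta\in(0,1]$, there exist $\gamma_0,\nu_1>0$ such that the following holds. If*

$$|u_1|,|u_2|\le M,\qquad\nu\le\nu_1,\qquad\gamma\ge\gamma_0,\qquad\phi(x)\ge(\theta/\nu)x^2(1-x),$$

*then $y\ge0$ on $\{3/4\}\times\mathsf I$ and on $[3/4,1]\times[\tau,1]$, where $\tau=64\nu/\theta$.*

*Proof.* Throughout, $\nu$ is small in terms of $M$ and $\theta$ only.

*The initial time interval.* Let $r=2M(\mathrm e^{-x/\nu}+\mathrm e^{-(1-x)/\nu})$ and $a=6M\mathrm e^{4Mt/\nu}$. The flux of $-a-r$ is at least $M$ at $x=0$ and at most $-M$ at $x=1$. Furthermore,

$$\nu\mathcal B(-a-r)\le-4Ma+4M+2M(a+4M)\le0.$$

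Lemma A.1 gives

$$y\ge-B\quad\text{for }t\le\tau,\qquad\text{where }B=10M\mathrm e^{256M/\theta}.\tag{3.1}$$

*A barrier for all times.* Put $\gamma_0=(16B)^4/2$, $\zeta(t)=1-B(\tau-t)_+$ and $w=w_0-L_0-L_1$, where

$$w_0=16B\big(x-\tfrac12\big)-\int_0^t\big((16B)^2-\gamma s\big)_+ds,$$

$$L_0=4B\mathrm e^{-4Bx/\nu},\qquad L_1=\frac{10B}{1+\exp(-5B(x-\zeta(t))/\nu)} .$$

The integral in $w_0$ lies in $[0,1]$, and $w\le w_0\le8B$. As $\nu\to0$, the functions $L_0$ and $L_{0,x}$ tend to zero uniformly for $x\ge1/4$. The same holds for $L_1$ and $L_{1,x}$ for $x\le15/16$.

Using $\nu L_{1,x}=L_1(10B-L_1)/2$, we compute

$$\mathcal Bw=(w_{0,t}+16Bw)+(4B+w)|L_{0,x}|+(\zeta'+5B-w_0+L_0)L_{1,x}.$$

The first term is at most $\gamma t-128B^2$. The second is nonpositive for $x\le1/4$, where $w\le-4B$. The third is nonpositive for $x\ge15/16$, where $w_0\ge7B-1$, because $\zeta'\le B$. Elsewhere, these two terms tend to zero uniformly. Hence $\mathcal Bw\le\gamma t$.

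*Boundary conditions.* At the left end, $\nu w_x=16B^2+o(1)\ge M$. At the right end, $L_1\ge5B$ always, with equality for $t\ge\tau$. If $t<\tau$ and $w(1,t)>y(1,t)$, then (3.1) gives $L_1(1,t)\le9B$. So whenever $w(1,t)>y(1,t)$, we have

$$\nu w_x(1,t)\le-\tfrac92B^2+o(1)\le-M .$$

*Initial condition.* For $x\le1/2$, we have $w\le0$. For $1/2\le x\le1-32B\nu/\theta$, we have $\phi\ge8B\ge w$. For larger $x$, we have $x-\zeta(0)\ge32B\nu/\theta$, so $L_1\ge8B$ and $w\le0$.

Lemma A.1 now gives $y\ge w$. On $[3/4,15/16]\times\mathsf I$, we have $w\ge4B-2$. On $[15/16,1]\times[\tau,1]$, we have $L_1\le5B$ and thus $w\ge2B-2$. ∎

*Proof of Theorem 3.1.* For $u\in K$, (2.1) gives $\widehat J(u,\xi)^2\le C\exp(C\|\xi\|_1)$, with $C$ depending on $u$. By (1.4), the expectation of this bound is bounded over $\mathcal P$. This proves assertion 1.

For assertion 2, note that the density of $P$ is at least $c\exp(-C_P\|\xi\|_2^2)$ for some $c,C_P>0$.

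Suppose first that $u_2\ge0$, so that $\Lambda(u_1)>0$. Fix $\xi_2\le1/10$ and $\xi_3,\xi_4\ge0$. Theorem 2.2 gives

$$\ln\widehat J(u,\xi)=(2\Lambda(u)+o(1))/\nu\qquad\text{as }\nu\to0.\tag{3.2}$$

Since $1/\nu=10^{1-\xi_1}$, the integral over $\xi_1$ diverges, and Tonelli's theorem gives the claim. If $u_1\ge0$, reflection gives (3.2) for $\xi_2\ge1/10$, $\xi_3\ge0$ and $\xi_4\le0$, with the same conclusion.

It remains to treat $|u_1|,|u_2|\le M$ with $M\ge1$ and $\Lambda=\Lambda(u_1)>0$. Let $\theta=\min\{1,\Lambda/(8C_P)\}$, and take $\gamma_0$ from Lemma 3.2. For each $\xi_1$, consider the box of volume one defined by

$$1-10\xi_2,\ 10\xi_3\in\big[\sqrt{\theta/\nu},\sqrt{\theta/\nu}+1\big],\qquad\xi_4/100\in[\gamma_0,\gamma_0+1].$$

On this box, $\|\xi\|_2^2\le\xi_1^2+\theta/\nu+C$, with $C$ independent of $\xi_1$.

For small $\nu$, Lemma 3.2 verifies case 2 of Lemma 2.4 with $\varepsilon=\Lambda/2$. By (2.5) and (2.6), there is thus $n$ such that $\widehat J(u,\xi)\ge \mathrm e^{\Lambda/(4\nu)}$ on the whole box whenever $\xi_1\le-n$. Consequently, for some $c'>0$,

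$$\mathbb E_P[\widehat J(u,\xi)]\ge c'\int_{-\infty}^{-n}\exp\big(\tfrac\Lambda8\,10^{1-\xi_1}-C_P\xi_1^2\big)\,d\xi_1=\infty .$$

Finally, Theorem 2.1 and Fatou's lemma show that $f$ is weakly sequentially lower semicontinuous. Bounded controls outside $K$ are dense in $U$. Hence each set $\{f\le n\}$ is closed with empty interior, which proves assertion 3. ∎

### 3.2. Admissible Viscosity Models

Assumption 3.3 of [11] requires $\widehat J(u,\cdot)$ to be uniformly integrable for every admissible control. The exact exponent locates the limit of this assumption.

**Theorem 3.3.** *Let $\bar\Sigma$ be the identity matrix. In (1.3), replace the viscosity by a positive, continuous, nondecreasing function $\nu(\xi_1)$ for which*

$$\kappa=\lim_{\xi_1\to-\infty}\xi_1^2\,\nu(\xi_1)\in[0,\infty]$$

*exists.*

1. *If $4\sigma_1\Lambda(u)<\kappa$, then $\widehat J(u,\cdot)$ is uniformly integrable.*
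2. *If $4\sigma_1\Lambda(u)>\kappa$ and $u$ has a nonnegative component, then $f(u)=\infty$.*

*In particular, uniform integrability holds for all $u\in U$ if and only if $\kappa=\infty$.*

*Proof.* In case 1, choose $r>1$, $\varepsilon>0$ and $\kappa'\in(0,\kappa)$ such that $\lambda=2r(\Lambda(u)+\varepsilon)/\kappa'<1/(2\sigma_1)$. We have $1/\nu\le\xi_1^2/\kappa'+C$ on $\mathbb R$. By (2.2), $\widehat J(u,\xi)^r$ is bounded by a polynomial in $\xi$ times $\exp(\lambda\xi_1^2)$.

Let $0<\lambda'<1/(2\sigma_1)$. We exponentiate the last constraint in (1.4), take $d=(\sqrt{2\lambda'}\,z,0,0,0)$, and average over a standard normal $z$. This gives

$$\mathbb E_P\big[\exp\big(\lambda'(\xi_1-\mathbb E_P[\xi_1])^2\big)\big]\le(1-2\lambda'\sigma_1)^{-1/2}.$$

Every polynomial moment is bounded over $\mathcal P$. Taking $\lambda'>\lambda$ and applying Hölder's inequality shows that $\sup_{P\in\mathcal P}\mathbb E_P[\widehat J(u,\xi)^r]<\infty$.

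In case 2, $\nu(\xi_1)\to0$ as $\xi_1\to-\infty$. By (3.2), $\liminf_{\xi_1\to-\infty}\xi_1^{-2}\ln\widehat J(u,\xi)>1/(2\sigma_1)$ for a set of $(\xi_2,\xi_3,\xi_4)$ of positive measure. Hence the expectation under $\mathcal N(\bar\mu,\sigma_1\bar\Sigma)$ is infinite. The last assertion follows by considering $u=(-R,0)$ with $R$ large. ∎

*Remark 3.4.* Keep the data (1.3), but impose $y_x(0,\cdot)=u_1$ and $y_x(1,\cdot)=u_2$, as printed in [11, eq. (7.7)]. This replaces $u$ by $\nu u$ in (1.2), so the exponent in (2.1) no longer depends on $\nu$. The proof of Theorem 3.1, assertion 1, then gives uniform integrability for every $u\in U$. For this variant, (2.1) repairs the integrability argument of [11]. The linear a priori bounds remain false by Example 2.5.

## 4. Inconsistency of Taylor Approximations

We return to (1.2) and (1.3). For $M\in(0,\infty]$, let $U_M=\{u\in U:|u_1|,|u_2|\le M\}$. The experiments in [11] use $M=\infty$, $\bar\mu=0$ and $\sigma_0=0$. The nominal cost $j=\widehat J(\cdot,0)$ corresponds to

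$$\nu=1/10,\qquad\gamma=0,\qquad\phi=x^2(1-x)^2\le1/16<y_d .$$

A point $u\in U_M$ is *stationary* if $j'(u)(\tilde u-u)\ge0$ for all $\tilde u\in U_M$. By Theorem 2.1 and coercivity, the minima

$$j^*=\min_{U_M}j,\qquad j_K^*=\min_{U_M\cap K}j$$

are attained.

**Theorem 4.1.** *Every stationary point of $j$ over $U_M$ is bounded and lies outside $K$. Hence it has infinite robust cost for every ambiguity set (1.4), and $j^*<j_K^*$.*

For a fixed $k\ge1$, let $Q_k(u,\cdot)$ be the Taylor polynomial of order $k$ of $\widehat J(u,\cdot)$ at zero. Put $\Psi_k(u)=\sup_{P\in\mathcal P}\mathbb E_P[Q_k(u,\xi)]$. The scheme of [11] minimizes $\Psi_2$.

**Theorem 4.2.** *Fix $k$, $M$ and $\bar\Sigma$, and let $\bar\mu=0$ and $\sigma_0=0$. Then $f$ attains a finite minimum over $U_M$, and the following hold.*

1. *For all sufficiently small $(\Delta,\sigma_1)$, every bounded $u\in U_M$ with*
$$\Psi_k(u)\le\inf_{U_M}\Psi_k+(j_K^*-j^*)/2$$
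*satisfies $f(u)=\infty$.*
2. *If $M<\infty$, then*
$$\lim_{(\Delta,\sigma_1)\to0}\ \inf_{U_M}\Psi_k=j^*<j_K^*=\lim_{(\Delta,\sigma_1)\to0}\ \min_{U_M}f .$$

The proof of Theorem 4.1 uses a monotonicity property of the states reachable from $K$.

**Lemma 4.3.** *If $u\in K$ and $y=S(u,0)$, then $(y(\cdot,t)-1/16)_+$ is nondecreasing for every $t$.*

*Proof.* By continuity of $S$, we may assume that $u_1,u_2\in C_c^\infty(\mathsf I)$. The barriers in the proof of Theorem 2.1 show that $y$ is bounded. Since $\phi'(0)=\phi'(1)=0$, linear parabolic regularity [7, Chaps. III and IV] shows that $y$ is a classical solution up to the boundary.

Let $\eta=(y-1/16)_+^3$. Then $\eta(\cdot,0)=0$, $\eta_x\ge0$ at both ends, and

$$\eta_t=\nu\eta_{xx}-y\eta_x-6\nu(y-1/16)_+y_x^2 .$$

In particular, $\eta_t=\nu\eta_{xx}$ wherever $\eta_x=0$.

Let $\varepsilon>0$, and suppose that $\eta(x,t)-\eta(x',t)-\varepsilon t$ has a positive maximum over $0\le x\le x'\le1$ and $0\le t\le1$. At a maximizer, $t>0$ and $x<x'$. Moreover, $\eta_x$ vanishes at $x$ and at $x'$. Indeed, at an end point, maximality gives $\eta_x\le0$, while the boundary condition gives $\eta_x\ge0$. Hence $\eta_{xx}(x,t)\le0\le\eta_{xx}(x',t)$, and so $\eta_t(x,t)-\eta_t(x',t)\le0$. Maximality in time requires this difference to be at least $\varepsilon$, a contradiction. Letting $\varepsilon\to0$ completes the proof. ∎

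*Proof of Theorem 4.1.* Let $u$ be stationary and $y=S(u,0)$. The adjoint state $p\in Y$ is the weak solution of

$$-p_t-\nu p_{xx}-yp_x=y-y_d,\qquad p(\cdot,1)=0,\qquad\nu p_x+yp=0\ \text{ at }x=0,1 .\tag{4.1}$$

The gradient of $j$ is $(\alpha u_1-p(0,\cdot),\ \alpha u_2+p(1,\cdot))$. With $\Pi$ the projection onto $[-M,M]$, stationarity reads

$$u_1=\Pi\big(p(0,\cdot)/\alpha\big),\qquad u_2=\Pi\big(-p(1,\cdot)/\alpha\big).\tag{4.2}$$

*Continuity of the state.* Since $Y\hookrightarrow L^4(\mathsf I,C[0,1])$, we have $u\in L^4(\mathsf I)^2$. By Lemma A.2, the barriers in the proof of Theorem 2.1 with $g=0$ are bounded. Hence $y$ is bounded and $yy_x\in X$. The function $y+v_0[u_1](x,t)-v_0[u_2](1-x,t)$ solves a heat equation with right-hand side in $X$, homogeneous Neumann data and initial value in $H^1$. It thus lies in $C([0,1],H^1)$, and so $y$ is continuous on $[0,1]^2$.

*Bounds for the adjoint.* Equation (4.1) now has bounded coefficients and obeys the weak comparison principle. Call $q\in C^2[0,1]$ *admissible* if

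$$-\nu q'(0)\ge\|y\|_\infty|q(0)|,\qquad\nu q'(1)\ge\|y\|_\infty|q(1)|.$$

Nonnegative multiples of such a function satisfy the boundary inequalities for a supersolution of (4.1). Admissible functions are dense in $C[0,1]$, as is seen by adding $\sqrt\delta(\mathrm e^{-x/\delta}+\mathrm e^{-(1-x)/\delta})$, with small $\delta$, to a smooth function.

For an admissible $q\ge1$ and large $C$, comparison gives $|p|\le \mathrm e^{C(1-t)}q$. By (4.2), $u$ is bounded.

Next, let $\varepsilon>0$ and take an admissible $q$ with $\varepsilon\le q-(y(\cdot,1)-y_d)\le2\varepsilon$. By continuity of $y$, the function $(1-t)q$ is a supersolution of (4.1) for $t$ near $1$. The same argument applies to $-p$. Hence, outside a null set of times,

$$p(x,t)/(1-t)\to y(x,1)-y_d\quad\text{uniformly in }x\text{ as }t\to1.\tag{4.3}$$

*The sign of the control.* Suppose that $u\in K$. Then (4.2) gives $p(0,\cdot)\ge0\ge p(1,\cdot)$, and (4.3) gives $y(0,1)\ge y_d\ge y(1,1)$. Since $y_d>1/16$, Lemma 4.3 forces $y(\cdot,1)\equiv y_d$.

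Let $t_0\le1$ be the smallest time such that $y\equiv y_d$ on $[0,1]\times[t_0,1]$. We have $t_0>0$ because $\phi<y_d$. For some $\delta>0$, $y>1/16$ on $[0,1]\times[t_0-\delta,t_0]$, and so $z=y_x\ge0$ there by Lemma 4.3. By interior regularity, $y$ is smooth in $\mathsf D\times(0,1]$, and

$$z_t-\nu z_{xx}+yz_x+y_xz=0,\qquad z(\cdot,t_0)=0 .$$

The strong maximum principle gives $z=0$, and hence $y_t=0$, on $\mathsf D\times(t_0-\delta,t_0]$. This contradicts the choice of $t_0$.

Thus $u\notin K$, and Theorem 3.1 gives $f(u)=\infty$. If $j_K^*=j^*$, then a minimizer over $U_M\cap K$ would be stationary over $U_M$, which we have excluded. ∎

*Proof of Theorem 4.2.* The function $f$ is coercive and weakly sequentially lower semicontinuous, and $f(0)<\infty$ by Theorem 3.1. It therefore attains a finite minimum over $U_M$.

The point mass at zero belongs to $\mathcal P$, so $\Psi_k\ge j$ and $f\ge j$. By (1.4), $\sup_{P\in\mathcal P}\mathbb E_P[\|\xi\|_2^r]\to0$ for each $r\ge1$ as $(\Delta,\sigma_1)\to0$. Hence $\Psi_k\to j$ pointwise, and $\inf_{U_M}\Psi_k\to j^*$.

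For small $(\Delta,\sigma_1)$, a control as in assertion 1 thus satisfies $j(u)\le\Psi_k(u)<j_K^*$. It lies outside $K$, and Theorem 3.1 gives $f(u)=\infty$.

If $M<\infty$, then $f=\infty$ on $U_M\setminus K$, so $\min_{U_M}f\ge j_K^*$. Conversely, let $u$ minimize $j$ over $U_M\cap K$. The sets $\mathcal P$ shrink as $\Delta$ and $\sigma_1$ decrease, and $\widehat J(u,\cdot)$ is continuous and uniformly integrable over any one of them. Since their laws concentrate uniformly at zero, $f(u)\to j(u)=j_K^*$. ∎

## 5. Conclusions

For the weak formulation used in [11], uncertainty in the viscosity imposes a sign constraint on bounded controls, however small the ambiguity set is. The constraint excludes every nominal stationary point, and no Taylor expansion of fixed order detects it. Smoothness of the reduced cost and integrability of the data therefore cannot replace the global remainder hypothesis in [11, Lem. 5.1], even for this model problem. Uniform integrability can be restored by restricting the controls to $K$, by prescribing $y_x$ instead of the flux, or by choosing a viscosity with $\kappa=\infty$ in Theorem 3.3.

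The divergence comes from rare, very small viscosities, so it is compatible with the finite sample statistics reported in [11]. We have not quantified how small the ambiguity set must be in Theorem 4.2. For any computed bounded control, however, Theorem 3.1 reduces finiteness to a sign check. It remains open whether an unbounded control whose components both take negative values can have finite robust cost.

## Appendix A. Comparison Principle and Boundary Potentials

A *barrier* is a function $w\in Y+W^{1,1}(\mathsf I)$ that satisfies (1.2) with $\gamma t$ replaced by some $\mathcal Bw\in L^1(\mathsf I,L^2)$, and with $u$ replaced by some pair in $U$. We denote this pair by $(\nu w_x(0,\cdot),\nu w_x(1,\cdot))$. The same definition applies on a shorter time interval.

**Lemma A.1.** *Let $w$ and $\bar w$ be barriers on $(0,T)$ with $\mathcal Bw\le\mathcal B\bar w$ and $w(\cdot,0)\le\bar w(\cdot,0)$. Suppose that, for almost every $t$,*

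- *$w\le\bar w$ or $w_x\ge\bar w_x$ at $x=0$, and*
- *$w\le\bar w$ or $w_x\le\bar w_x$ at $x=1$.*

*Then $w\le\bar w$. If the second condition is replaced by $w\le\bar w$ at $x=\ell\in(0,1)$, the conclusion holds for $x\le\ell$.*

*Proof.* Test the difference of the two equations with $z=(w-\bar w)_+$. In the second case, replace $z$ by zero for $x>\ell$. The boundary terms are nonpositive, and $ww_x-\bar w\bar w_x=w(w-\bar w)_x+\bar w_x(w-\bar w)$. Hence

$$\tfrac12\tfrac d{dt}\|z\|^2+\nu\|z_x\|^2\le C(\|w\|_{H^1}+\|\bar w\|_{H^1})\|z\|_{H^1}\|z\| .$$

Young's and Gronwall's inequalities give $z=0$. ∎

For $c\ge0$ and $h\in L^2(\mathsf I)$, let $v=v_c[h]\in Y$ solve

$$v_t-\nu v_{xx}-cv_x=0,\qquad v(\cdot,0)=0,\qquad\nu v_x(0,\cdot)=-h,\qquad v_x(1,\cdot)=0 .$$

**Lemma A.2.** *If $h\in L^4(\mathsf I)$, then $v_0[h]$ is continuous on $[0,1]^2$. If $h\in L^2(\mathsf I)$ is nonnegative, then $v=v_c[h]$ satisfies $v\ge0$ and $v_x\le0$, and the following hold.*

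1. *For $c=0$, there is $h^*\in L^2(\mathsf I)$ with $\|h^*\|\le C_0\|h\|$, where $C_0$ is absolute, such that*
$$-\nu v_x\le h^*,\qquad v\le\|h\|+h^*/\nu,\qquad\|v(t)\|^2\le2(1+C_0/\nu)\|h\|^2 .$$
2. *For fixed $c>0$ and $h$, $\sup_t\int v\to0$ as $\nu\to0$.*

*Proof.* The Neumann heat kernel is $O(t^{-1/2})$ for $t\le1$. Hence $\|v_0[h]\|_\infty\le C_\nu\|h\|_{L^4}$, and continuity follows by density.

Let $0\le h\in C_c^\infty(\mathsf I)$. The maximum principle gives $v\ge0$. The function $-\nu v_x$ solves the same equation with Dirichlet data $h$ and $0$, so it is nonnegative. For $c=0$, it is bounded above by the half-line solution $k_{x/\sqrt\nu}*h$, where

$$k_a(t)=\frac a{2\sqrt\pi}\,t^{-3/2}\mathrm e^{-a^2/(4t)}1_{t>0}.$$

These inequalities extend to nonnegative $h\in L^2(\mathsf I)$ by approximation.

The kernels $k_a$ are $L^1$-normalized dilates of $k_1$, which has an integrable, even majorant that decreases in $|t|$. For such kernels, $h^*=\sup_{a>0}k_a*h$ is bounded by a constant times the Hardy–Littlewood maximal function of $h$ [12, Chap. III, Thm. 2]. Thus $\|h^*\|\le C_0\|h\|$. The second bound in assertion 1 follows from the first and from $\int v=\int_0^th$. The third follows from $\frac d{dt}\|v\|^2\le2h\,v(0,\cdot)$.

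For assertion 2, testing with $\mathrm e^{cx/\nu}$ gives $\int v\,\mathrm e^{cx/\nu}=\int_0^th\le\|h\|$. Fix $\delta\in(0,1/2)$, and put $\epsilon=\|h\|\mathrm e^{-c\delta/\nu}$ and $m=\int v$. Then $\int_\delta^1v\le\epsilon$. By monotonicity, $v(1,t)\le2\epsilon$ and $v(0,t)\ge(m-\epsilon)/\delta$. Therefore

$$m'=h-c\,(v(0,t)-v(1,t))\le h-(c/\delta)(m-2\epsilon),$$

and so $m\le2\epsilon+\|h\|\sqrt{\delta/(2c)}$. Let $\nu\to0$ and then $\delta\to0$. ∎
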